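# Noiseless privacy of counting queries on correlated data: the optimal exponent and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact count is not differentially private, yet it can protect individuals from an attacker who is uncertain about enough records. Desfontaines, Mohammadi, Krahmer and Basin proved this with an exponentially small $\delta$, assuming that the records are independent.

We remove this assumption while keeping their privacy definition, in which the attacker may also learn about her target through correlated records. We describe the data by its total uncertainty $V$ and by the total influence $L$ of one record on the others. For $L<1$, the count is private with $\varepsilon=O\big(\sqrt{\ln(1/\delta)/V}/(1-L)\big)$. For small $\varepsilon$ and negligible $\delta$, we determine the optimal tradeoff, including its constant:
$$\ln\frac1\delta\sim\frac{(1-L)^2}{4(1+L)}\,\varepsilon^2V .$$
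At $L=1$, no amount of uncertainty suffices.

Our main tool holds for every $L$: the exact count can be simulated by a differentially private mechanism. It also gives privacy for ferromagnetic Ising models on $\mathbb Z^d$ in the whole high-temperature phase.

## 1 Introduction

Election results are published without noise. Differential privacy (DP) cannot explain why this is safe, because its attacker knows every vote but one. Privacy under partial knowledge can, since the votes that the attacker does not know act as noise.

The main quantitative result of Desfontaines et al. [1, Theorem 3] makes this precise. Suppose that $n$ records are independent bits, each equal to 1 with a probability between $\lambda$ and $1-\lambda$. Their closed-form bound states that the count is $(\varepsilon,\delta)$-private whenever
$$\max\left(\sqrt{\frac{14\ln(1/\delta)}{\lambda(n-1)}},\ \frac{27}{\lambda(n-1)}\right)\le\varepsilon\le1. \tag{1}$$

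Voters, however, influence each other. This creates two difficulties. The other votes may provide less noise than independent votes would. They also carry information about the target, so the noise itself depends on the secret. How much correlation can an exact count tolerate, and what does it cost?

### 1.1 Approach and contributions

We replace independence with two parameters of the conditional probabilities: the *uncertainty* $V$ and the *influence* $L$ (Definition 2). Independent records have $V=\lambda(n-1)$ and $L=0$. We assume no graph structure, bound on the order of interactions, or symmetry.

First, we show that the exact count can be simulated by an $(\varepsilon,\delta)$-DP mechanism with $\varepsilon=40\sqrt{(1+L)\ln(2/\delta)/V}$ (Theorem 1). Correlations therefore let an attacker infer no more from the exact count than from a DP mechanism.

Second, we extend (1), up to a constant, to all distributions with $L<1$ (Theorem 2). We then determine the optimal exponent of $\delta$ for each such $L$, with matching upper and lower bounds (Theorem 3). The condition $L<1$ cannot be relaxed to $L\le1$ (Proposition 1).

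Third, we show that for ferromagnetic Ising models, bounded susceptibility can replace the condition $L<1$ (Corollary 1).

### 1.2 Related work

Noiseless privacy was formalized in [2]. The proof of (1) uses amplification by shuffling [3]. Later work gave better numerical bounds [4, 5] and sharp asymptotics [6, 7]. These analyses need the users to randomize with independent coins. For independent records and a given $n$, numerical accounting remains more precise than our closed forms. Our contribution concerns $L>0$.

The closest result for dependent data is due to Grining and Klonowski [8, Theorem 3]. They assume small dependency neighborhoods, a hypothesis not comparable to ours, and obtain $\delta$ of order $n^{-1/4}$. Their definition compares the count with and without the target, keeping the law of the other records fixed. Distributional DP [9] and causal DP [1] also keep that law fixed. Such guarantees leave out the second difficulty above, and Section 2.2 shows that they do not imply ours.

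Ghosh and Kleinberg [10] bound what an attacker can infer from a DP mechanism under weak or positive correlations, and Bai et al. [11] translate DP mechanisms to Pufferfish privacy. These results start from a mechanism that is already DP, which an exact count is not. Theorem 1 supplies this missing step. Our Lemma 3 is a variant of the weak-correlation theorem of [10], and Corollary 1 reuses their argument for positive correlations.

Several techniques are borrowed. Röllin and Ross [12] used the jump rates of a reversible chain to compare a variable with its shift in total variation. Chatterjee [13] proved concentration for the difference of these rates. Section 3 combines the Mecke formula for inserting a jump with the classical perturbation method for particle systems [14, Chapter I].

### 1.3 Background on existing definitions

Databases are vectors $x\in\{0,1\}^n$, and $S(x)=\sum_kx_k$ is the count. We write $x^k$ for $x$ with record $k$ flipped, and call $x$ and $x^k$ *neighbors*. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(y)\in O]\le e^\varepsilon\,\mathbb P[\mathcal M(x)\in O]+\delta$ for all neighbors $x,y$ and all sets $O$.

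Let $\Theta$ be a family of joint distributions of a database $D$ and of the attacker's knowledge $B$. Choose $\theta\in\Theta$, a value $\hat B$, and a target $i$ whose record is not determined by $\hat B$. Let $\mu$ be the law of $D$ given $B=\hat B$. Let $\mu_a$ be $\mu$ conditioned on $x_i=a$, with expectation $\mathbb E_a$.

**Definition 1 (APKDP [1]).** The count satisfies *$(\Theta,\varepsilon,\delta)$-active partial knowledge DP* if, for all such choices, all $O\subseteq\mathbb Z$ and all $a,b\in\{0,1\}$,
$$\mu_a(S\in O)\le e^\varepsilon\mu_b(S\in O)+\delta. \tag{2}$$

APKDP implies the passive variant of the definition [1, Theorem 1].

## 2 Correlated data

### 2.1 Uncertainty and influence

Let $q_k(x)$ be the probability under $\mu$ that record $k$ equals 1, given the other records. Formally, $q_k:\{0,1\}^n\to[0,1]$ is any function that does not depend on $x_k$ and satisfies
$$\mu(x)\,r_k(x)=\mu(x^k)\,r_k(x^k),\qquad\text{where } r_k(x)=|x_k-q_k(x)| .$$
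Thus $r_k(x)$ is the probability that resampling record $k$ flips it.

**Definition 2.** The pair $(\mu,i)$ has *uncertainty* $V>0$ and *influence* $L\ge0$ if the $q_k$ can be chosen so that, for all $x$ and $j$,
$$\sum_{k\ne i}\min\big(q_k(x),1-q_k(x)\big)\ge V,\qquad\sum_{k\ne i}\big|q_k(x^j)-q_k(x)\big|\le L .$$
A family $\Theta$ has these parameters if every pair $(\mu,i)$ in Definition 1 has them.

The condition $L<1$ is of Dobrushin type. Throughout, we set $\kappa=1+L$.

**Example 1 (Known records).** Suppose that the data has influence $L$ and that $\lambda\le q_k\le1-\lambda$ for all $k$. Let $B$ reveal a fixed set of $|B|$ records. Substitute the known values into each $q_k$, and let $q_k$ be constant for known $k$. The influence is still $L$, and $V=\lambda(n-1-|B|)$. The setting of (1) is the case $L=|B|=0$.

**Example 2 (Crowds).** Take any function $q:\{0,\dots,m-1\}\to(0,1)$. Give each $x\in\{0,1\}^m$ a probability proportional to $\prod_{s<S(x)}q(s)/(1-q(s))$. A record then equals 1 with conditional probability $q(s)$ when $s$ of the others do. Put $\xi_s=\frac{s+1}{m+1}-\frac12$ and $\operatorname{logit}t=\ln\frac t{1-t}$. The law $p$ of the count satisfies
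$$\ln\frac{p(s)}{p(s+1)}=\operatorname{logit}\big(\tfrac12+\xi_s\big)-\operatorname{logit}q(s). \tag{3}$$

Crowds show that uncertainty alone is not enough. Write $[t]_c$ for $t$ truncated to the interval $[-c,c]$.

**Proposition 1.** For all large $n$, there is a distribution with uncertainty $(n-1)/4$ and influence $1$ for which (2) fails with $\varepsilon=\ln2$ and $\delta=1/200$.

*Proof.* Take the crowd with $m=n$ and $q(s)=\frac12+[\xi_s]_{1/4}$. It has the stated uncertainty, and its influence is at most $\frac{n-1}{n+1}$. Expression (3) vanishes when $|\xi_s|\le\frac14$ and has the sign of $\xi_s$ otherwise. So $p$ is maximal on this central range, where $p(s)\ge\frac1{n+1}$.

The distribution is exchangeable, and it is invariant under swapping 0 and 1. Hence $\mu_1(S=s)=2p(s)s/n$ and $\mu_0(S=s)=2p(s)(1-s/n)$. For $O=\{s:0.7n\le s\le0.75n-1\}$, we obtain
$$\mu_1(S\in O)-2\mu_0(S\in O)=\sum_{s\in O}2p(s)\Big(\frac{3s}n-2\Big)\ge0.01-o(1).\qquad\blacksquare$$

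### 2.2 Shifting the count

From now on, $(\mu,i)$ has uncertainty $V$ and influence $L$. Define the total upward and downward flip rates
$$R_+(x)=\sum_{k\ne i,\ x_k=0}r_k(x),\qquad R_-(x)=\sum_{k\ne i,\ x_k=1}r_k(x).$$
Their sum $R=R_++R_-$ is at least $V$. Since $r_j(x)+r_j(x^j)=1$, any neighbors $x,y$ satisfy
$$|R_+(x)-R_+(y)|+|R_-(x)-R_-(y)|\le\kappa. \tag{4}$$

Fix $a$ and work in $\{x:x_i=a\}$. Call $(x,y)$ an *edge* if $y=x^k$ for some $k\ne i$ with $x_k=0$. Give it the weight $c(x,y)=\mu_a(x)r_k(x)=\mu_a(y)r_k(y)$.

Let $E,E'$ be sets with $R_->0$ on $E$. Suppose that every edge with $y\in E$ has $x\in E'$ and $R_+(x)\le\rho R_-(y)$. Summing over the edges of positive weight that end in $E$ gives
$$\mu_a(E)=\sum\frac{c(x,y)}{R_-(y)}\le\rho\sum\frac{c(x,y)}{R_+(x)}\le\rho\,\mu_a(E'). \tag{5}$$

We first use (5) to show that the two rates are usually balanced.

**Lemma 1.** Suppose that $h=\kappa/V<1$, and let $\eta=-\ln(1-h)$. For every $s\ge0$ and either sign,
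$$\mu_a\big(R_\pm\ge e^sR/2\big)\le\exp(s-s^2/\eta).$$

*Proof.* By swapping 0 and 1, it suffices to bound $G(s)=\mu_a(R_-\ge e^sR/2)$. The claim is trivial if $s\le\eta$ or $e^s>2$. Otherwise, put $p=e^s/2\in[\frac12,1]$, and take an edge with $R_-(y)\ge pR(y)$. By (4) and $1+h\le e^\eta$,
$$\frac{R_+(x)}{R_-(y)}\le\frac{1-p+h}p\le2e^{\eta-s}-1\le e^{2(\eta-s)} .$$
Along the edge, the function $R_--pR=(1-p)R_--pR_+$ changes by at most $p\kappa\le phR(x)$. So $R_-(x)\ge p(1-h)R(x)=e^{s-\eta}R(x)/2$.

Now (5) gives $G(s)\le e^{2(\eta-s)}G(s-\eta)$. The claimed bound satisfies this recursion with equality, so the lemma follows by induction. $\blacksquare$

We will use the inequality $1/\eta\ge V/\kappa-1$, which follows from $\eta\le h/(1-h)$.

**Lemma 2.** Let $\alpha>0$, $\tau=\ln\frac2{1+e^{-\alpha}}$ and $\delta_\alpha=\exp(4\tau-\tau^2V/\kappa)$. For all $O\subseteq\mathbb Z$ and either sign,
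$$\mu_a(S\in O\pm1)\le e^\alpha\mu_a(S\in O)+\delta_\alpha .$$

*Proof.* We may assume $\delta_\alpha<1$. Then $h<\tau/4<1/4$, so $\eta<\tau$. By symmetry, we only treat $O+1$.

Apply (5) with $\rho=e^\alpha$, $E=\{S\in O+1,\ R_++\kappa\le e^\alpha R_-\}$ and $E'=\{S\in O\}$. It remains to bound the probability that $R_++\kappa>e^\alpha R_-$. On this event,
$$R_+>\frac{e^\alpha-h}{1+e^\alpha}R\ge e^{\tau-\eta}R/2 .$$
By Lemma 1, its probability is at most $\exp(3\tau-\tau^2/\eta)\le\exp(3\tau+\tau^2-\tau^2V/\kappa)\le\delta_\alpha$. $\blacksquare$

For independent records, changing the target only shifts the law of $S$, so Lemma 2 with $\alpha=\varepsilon$ gives (2). This already recovers (1). Indeed, concavity gives $\tau\ge0.379\,\varepsilon$ for $\varepsilon\le1$, and if $\varepsilon V\ge27$, then $\tau^2V-4\tau\ge0.6\,\tau^2V\ge\varepsilon^2V/14$.

For correlated records, a shift bound is not enough. The crowd of Proposition 1 satisfies Lemma 2 with an exponentially small $\delta_\alpha$. Removing or overwriting the target is thus almost undetectable, yet (2) fails.

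### 2.3 Inferential privacy

Call a positive function *$\varepsilon$-smooth* if its values at any two neighbors are within a factor $e^\varepsilon$. On $\mathbb Z$, neighbors are consecutive integers. Following [10], we measure what an $\varepsilon$-DP mechanism can reveal about the target by
$$\nu(\varepsilon)=\sup\left\{\left|\ln\frac{\mathbb E_1f}{\mathbb E_0f}\right|:\ f\text{ is }\varepsilon\text{-smooth on }\{0,1\}^n\right\}.$$

**Lemma 3.** If $c=e^{-2\varepsilon}-L>0$, then $\nu(\varepsilon)\le\varepsilon+Le^\varepsilon(e^\varepsilon-1)/c$. In particular, for fixed $L<1$:

- $\nu(\varepsilon)\le(1+O(\varepsilon))\,\varepsilon/(1-L)$ as $\varepsilon\to0$;
- $\nu(\varepsilon)\le2\varepsilon/(1-L)$ whenever $\varepsilon\le(1-L)/4$.

*Proof.* Let $m=n-1$, and define
$$K_kf(x)=(1-r_k(x))f(x)+r_k(x)f(x^k),\qquad K=\frac1m\sum_{k\ne i}K_k .$$
The kernel $K$ preserves $\mu_0$ and $\mu_1$.

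Say that $f>0$ has *type* $(\pi,\rho)$ if, for all $x$, we have $f(x^i)\le\rho f(x)$ and $f(x^k)\le(1+\pi)f(x)$ for $k\ne i$. Suppose that this holds with $1+\pi\le e^\varepsilon$. Then $|f(x^k)-f(x)|\le\pi f(x)$ and $e^{-\varepsilon}f\le K_kf\le e^\varepsilon f$ for $k\ne i$.

Let $y=x^j$ with $j\ne i$. We have $K_jf(y)=K_jf(x)$, and for $k\notin\{i,j\}$,
$$K_kf(y)\le(1+\pi)\big(K_kf(x)+\pi\,|q_k(y)-q_k(x)|\,f(x)\big).$$
Summing over $k$ gives
$$Kf(y)\le(1+\pi)Kf(x)-\frac\pi m\big(e^{-\varepsilon}-e^\varepsilon L\big)f(x)\le\Big(1+\pi-\frac{\pi c}m\Big)Kf(x).$$
For $y=x^i$, the bound on $K_kf(y)$ holds for all $k\ne i$ with $\rho$ in place of $1+\pi$. Hence $Kf(y)\le\rho(1+\pi Le^\varepsilon/m)Kf(x)$.

So if $f$ is $\varepsilon$-smooth, then $K^tf$ has type $(\pi_t,\rho_t)$, where
$$\pi_t=(e^\varepsilon-1)(1-c/m)^t,\qquad\ln\rho_t\le\varepsilon+Le^\varepsilon(e^\varepsilon-1)/c .$$
It follows that $\mathbb E_af=\mathbb E_aK^tf\le\rho_t(1+\pi_t)^m\,\mathbb E_bf$. Letting $t\to\infty$ proves the main bound and the first item.

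For the second item, put $d=1-L$. Then $c\ge d/2$, and
$$Le^\varepsilon(e^\varepsilon-1)\le\varepsilon(1-d/2)^2e^{d/2}\le\varepsilon(1-d/2).$$
Hence $\nu(\varepsilon)\le2\varepsilon/d$. $\blacksquare$

## 3 Simulating the count

Lemma 3 does not apply to the indicator of $\{S\in O\}$, which is not smooth. We will smooth it by resampling the data for a short time. Resampling leaves both $\mu_0$ and $\mu_1$ unchanged.

### 3.1 The resampling mechanism

Let $W=V/3$. Consider the continuous-time Markov chain $(X_t,Z_t)$ on $\{0,1\}^n\times\mathbb Z$ with the following jumps from $(x,z)$:

- for each $k\ne i$, a jump to $(x^k,\,z+1-2x_k)$ at rate $r_k(x)$;
- for each sign, an *auxiliary* jump to $(x,\,z\pm1)$ at rate $r_\pm(x)=\max(0,\,W-R_\pm(x))$.

The auxiliary jumps ensure that $Z$ moves in each direction at rate at least $W$, even from atypical databases.

For $\gamma\in(0,1)$, let $T=\gamma/(36\kappa)$. The mechanism $\mathcal M_\gamma(x)$ starts the chain at $(x,S(x))$ and returns $Z_T$. It depends on $(\mu,i)$ and is only used in the analysis.

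**Lemma 4.** Suppose that $V>\kappa$, and let $X\sim\mu_a$. The total variation distance between $\mathcal M_\gamma(X)$ and $S(X)$ is at most $\zeta=e^{-V/(26\kappa)}$.

*Proof.* The process $X_t$ is reversible with respect to $\mu_a$, so $X_t\sim\mu_a$ for all $t$. Moreover, $Z_T=S(X_T)$ unless an auxiliary jump occurs.

Put $v=V/\kappa$. If $R_\pm<W$, then $R_\mp>2R/3$. By Lemma 1 with $s=\ln\frac43$, this has probability at most $\exp(s+s^2-s^2v)\le2e^{-v/13}$. The expected number of auxiliary jumps is therefore at most
$$4TWe^{-v/13}\le\frac v{27}e^{-v/13}\le e^{v/27-v/13}\le\zeta.\qquad\blacksquare$$

### 3.2 Smoothing

The next proposition is the core of the paper. A constant function $w$ gives our non-asymptotic bounds, and a decaying $w$ gives the optimal exponent.

**Proposition 2.** Let $\alpha\ge0$ and $\ell>0$. Let $w$ be a bounded $\alpha$-smooth function on $\mathbb Z$, and let $w\le g\le e^\ell w$. If
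$$\frac1{1-\gamma}\left(\alpha+15\sqrt{\frac{\kappa\ell}{\gamma V}}\right)\le\varepsilon\le\frac12,$$
then $f(x)=\mathbb E\,g(\mathcal M_\gamma(x))$ is $\varepsilon$-smooth.

*Proof.* Let $\mathcal G$ be the generator of the chain and $P_t$ its semigroup. View $g$ and $w$ as functions of $(x,z)$, and put $u_t=P_tg$ and $w_t=P_tw$. The rates do not depend on $z$, so $P_t$ commutes with translations in $z$. In particular, $w_t$ is $\alpha$-smooth in $z$. Set
$$\beta=\frac{\gamma\varepsilon}3,\qquad\sigma=\frac\ell{2W},\qquad\omega=\sqrt{\frac\sigma T}=\sqrt{\frac{54\kappa\ell}{\gamma V}},\qquad\varphi(t)=\Big(1+\sqrt{\sigma/t}\Big)^2 .$$
The hypothesis gives
$$\alpha+3\beta+2\omega\le\varepsilon\le\tfrac12, \tag{6}$$
and in particular $\sigma<T$.

Let $\rho(t)$ be the supremum of the ratios $u_t(y,z)/u_t(x,z)$ and $w_t(y,z)/w_t(x,z)$ over all $z$ and all neighbors $x,y$. The proof has three stages. The first two assume that $0<t\le T$ and
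$$\rho(s)\le e^\beta\quad\text{for all }s\le t. \tag{7}$$
The third removes this assumption.

**Stage 1: changing $z$.** We show that (7) implies
$$u_t(x,z\pm1)\le e^{\alpha+2\beta}\varphi(t)\,u_t(x,z). \tag{8}$$
We treat $z+1$, the other sign being symmetric. Start the chain at $(x,z)$. Let $U=\max(R_+,W)$ be the total rate of upward jumps of $Z$. Let $Y_s$ be the sum of $1/U(X_{s'-})$ over the times $s'\le s$ of these jumps.

From a state $(X_s,Z_s)$, an upward jump leads to some $(x',Z_s+1)$, where $x'$ is $X_s$ or one of its neighbors. The Markov property and the compensation formula for jumps give
$$\mathbb E[Y_t\,g(Z_t)]=\int_0^t\mathbb E\Big[\sum_{x'}\frac{\operatorname{rate}(x')}{U(X_s)}\,u_{t-s}(x',Z_s+1)\Big]ds .$$
The weights in this sum add up to 1. By (7) and translation invariance,
$$\mathbb E[Y_t\,g(Z_t)]\ge e^{-\beta}\int_0^t\mathbb E\,u_{t-s}(X_s,Z_s+1)\,ds=e^{-\beta}\,t\,u_t(x,z+1). \tag{9}$$

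To bound the left side from above, fix $p\in(0,1)$ and let $F(s)=\mathbb E[e^{2pWY_s}w_{t-s}(X_s,Z_s)]$. The rates and the increments of $Y$ are bounded, so we may differentiate. The terms in $\mathcal Gw_{t-s}$ cancel, which leaves
$$F'(s)=\mathbb E\Big[e^{2pWY_s}\big(e^{2pW/U(X_s)}-1\big)\sum_{x'}\operatorname{rate}(x')\,w_{t-s}(x',Z_s+1)\Big].$$
The inner sum is at most $e^{\alpha+\beta}U(X_s)\,w_{t-s}(X_s,Z_s)$. Since $U\ge W$, convexity gives
$$U\big(e^{2pW/U}-1\big)\le W(e^{2p}-1)\le\frac{2pW}{1-p}.$$
Therefore $F(t)\le\exp\big(e^{\alpha+\beta}\frac{2pWt}{1-p}\big)\,w_t(x,z)$.

Let $\tilde{\mathbb E}$ denote expectation after reweighting paths by $g(Z_t)/u_t(x,z)$. This density is at most $e^\ell w(Z_t)/w_t(x,z)$. By Jensen's inequality,
$$\tilde{\mathbb E}\,Y_t\le\frac{\ln\tilde{\mathbb E}\,e^{2pWY_t}}{2pW}\le\frac\sigma p+\frac{e^{\alpha+\beta}\,t}{1-p}.$$
Choosing $p=\sqrt\sigma/(\sqrt\sigma+\sqrt t)$ gives $\tilde{\mathbb E}\,Y_t\le e^{\alpha+\beta}t\varphi(t)$. Together with (9), this proves (8). The same argument applies at every time in $(0,t]$.

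**Stage 2: changing $x$.** We show that (7) implies $\rho(t)\le1+\beta$.

Fix $j$, write $y=x^j$, and let $v_s(x,z)=u_s(y,z)$. Then $v_0=u_0$ and $\partial_sv_s=\mathcal Gv_s+\Delta_s$, where
$$\begin{aligned}\Delta_s(x,z)={}&\sum_{k\notin\{i,j\}}\big(r_k(y)-r_k(x)\big)\big[u_s(y^k,z+1-2x_k)-u_s(y,z)\big]\\&+\sum_\pm\big(r_\pm(y)-r_\pm(x)\big)\big[u_s(y,z\pm1)-u_s(y,z)\big]\\&+\mathbf 1_{j\ne i}\,r_j(y)\big[u_s(x,z+1-2y_j)-u_s(y,z)\big]\\&-\mathbf 1_{j\ne i}\,r_j(x)\big[u_s(x,z+1-2x_j)-u_s(y,z)\big].\end{aligned}$$
Duhamel's formula gives
$$v_t-u_t=\int_0^tP_{t-s}\Delta_s\,ds. \tag{10}$$
By Definition 2 and (4), the absolute values of the coefficients in $\Delta_s$ sum to at most $L+\kappa+1=2\kappa$. Each square bracket has the form $u_s(x',z\pm1)-u_s(y,z)$, where $x'$ is $y$ or a neighbor of $y$. We bound these brackets in two ways.

*Times $s\le\sigma$.* Both $x'$ and $y$ are within distance 2 of $x$. By (7), each bracket has absolute value at most $e^{2\beta}\sum_{d=-1}^1u_s(x,z+d)$. Applying $P_{t-s}$ turns this bound into $e^{2\beta}\sum_{d=-1}^1u_t(x,z+d)$, so we can use (8) at time $t$. Since $\min(t,\sigma)\varphi(t)\le4\sigma$, these times contribute to (10) at most
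$$2\kappa\,e^{\alpha+4\beta}\cdot9\sigma\cdot u_t(x,z).$$

*Times $s>\sigma$.* Here $\varphi(s)\le1+3\sqrt{\sigma/s}$. By (7) and (8) at time $s$, each bracket has absolute value at most
$$e^\beta\big(e^{\alpha+3\beta}\varphi(s)-1\big)u_s(x,z)\le e^{\alpha+4\beta}\Big(\alpha+3\beta+3\sqrt{\sigma/s}\Big)u_s(x,z).$$
These times contribute at most
$$2\kappa\,e^{\alpha+4\beta}\Big((\alpha+3\beta)T+6\sqrt{\sigma T}-6\sigma\Big)u_t(x,z).$$

We add the two contributions and use (6):
$$\frac{v_t}{u_t}-1\le2\kappa T\,e^{\alpha+4\beta+\omega/2}(\alpha+3\beta+6\omega)\le2\kappa T\cdot e^{2/3}\cdot3\varepsilon\le12\kappa T\varepsilon=\beta .$$
The function $w$ also satisfies the hypotheses made on $g$, so the same bound holds for $w_t$. Hence $\rho(t)\le1+\beta$.

**Stage 3: continuity.** The rates are bounded, and $|\ln g(z)-\ln g(z')|\le\ell+\alpha|z-z'|$. So $u_t(x,z)/g(z)$ lies between two positive constants, uniformly over $x$, $z$ and $t\le T$. It follows that $\partial_t\ln u_t=\mathcal Gu_t/u_t$ is uniformly bounded. The same holds for $w_t$, so $\rho$ is continuous.

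We have $\rho(0)=1$. If $\rho$ first reached $e^\beta$ at a time $t\le T$, Stage 2 would give $\rho(t)\le1+\beta<e^\beta$, a contradiction. So (7) and (8) hold at $t=T$.

Finally, $f(x)=u_T(x,S(x))$. For neighbors $x,y$, inequalities (6) to (8) give
$$f(y)\le e^{\alpha+3\beta}(1+\omega)^2f(x)\le e^\varepsilon f(x).\qquad\blacksquare$$

### 3.3 Relation to differential privacy

**Theorem 1.** Let $(\mu,i)$ have uncertainty $V$ and any influence $L\ge0$. Let $\delta\in(0,1)$, and suppose that
$$\varepsilon=40\sqrt{\frac{(1+L)\ln(2/\delta)}V}\le\frac12 .$$
Then $\mathcal M_{1/3}$ is $(\varepsilon,\delta)$-DP. Under each of $\mu_0$ and $\mu_1$, its output is within total variation distance $\delta$ of the exact count. Moreover, the exact count satisfies (2) with parameters $\big(\nu(\varepsilon),\,2e^{\nu(\varepsilon)}\delta\big)$.

*Proof.* Apply Proposition 2 with $\gamma=\frac13$, $\alpha=0$, $w=\delta$, $g=\delta+\mathbf 1_O$ and $\ell=\ln(2/\delta)$. Its hypothesis holds because $\frac32\cdot15\sqrt3<40$. So $f(x)=\mathbb P[\mathcal M_{1/3}(x)\in O]+\delta$ is $\varepsilon$-smooth. As $e^\varepsilon-1\le1$, the mechanism is $(\varepsilon,\delta)$-DP.

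Next, $V/\kappa\ge6400\,\ell$, so Lemma 4 applies with $\zeta\le\delta$. Finally,
$$\mu_a(S\in O)\le\mathbb E_af\le e^{\nu(\varepsilon)}\mathbb E_bf\le e^{\nu(\varepsilon)}\big(\mu_b(S\in O)+2\delta\big).\qquad\blacksquare$$

## 4 Applications

### 4.1 Counting queries

We can now extend (1) to correlated records.

**Theorem 2.** Let $\Theta$ have uncertainty $V$ and influence $L<1$, and let $\delta\in(0,1)$. The exact count is $(\Theta,\varepsilon,\delta)$-APKDP whenever
$$\frac{80}{1-L}\sqrt{\frac{(1+L)\ln(8/\delta)}V}\le\varepsilon\le\frac12 .$$

*Proof.* Apply Theorem 1 with $\delta/4$. Its privacy parameter $\varepsilon_0$ satisfies $\varepsilon_0\le(1-L)\varepsilon/2\le(1-L)/4$. Lemma 3 then gives $\nu(\varepsilon_0)\le\varepsilon$, and $2e^{1/2}\delta/4\le\delta$. $\blacksquare$

The next theorem shows that this dependence on $L$ is the right one, and that the optimal asymptotic constant is 2 in place of 80. Let $\delta^*(V,L,\varepsilon)$ be the least $\delta$ such that the count is $(\Theta,\varepsilon,\delta)$-APKDP for every $n$ and every $\Theta$ with uncertainty $V$ and influence $L$.

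**Theorem 3.** Fix $L\in[0,1)$. If $V\to\infty$, $\varepsilon\to0$ and $\varepsilon^2V/\ln V\to\infty$, then
$$\ln\frac1{\delta^*(V,L,\varepsilon)}=(1+o(1))\,\frac{(1-L)^2}{4(1+L)}\,\varepsilon^2V .$$

*Proof.* Note that $\ln(1/\varepsilon)=O(\ln V)=o(\varepsilon^2V)$. Fix $\gamma\in(0,\frac14]$.

**Upper bound on $\delta^*$.** Let $O$ be nonempty, and put
$$\alpha=\frac{(1-L)\varepsilon}{1+4\gamma},\qquad M=\frac3{(\gamma\alpha)^2},\qquad w(z)=e^{-(1+\gamma)\alpha\operatorname{dist}(z,O)},\qquad g=w+M\mathbf 1_O .$$

We first check that $w$ contributes little to the mean of $g$. By Lemma 2, the function $j\mapsto\mu_b(S\in O+j)+\delta_\alpha/\alpha$ is $\alpha$-smooth. Also,
$$w(z)\le\sum_{j\in\mathbb Z}e^{-(1+\gamma)\alpha|j|}\mathbf 1_{O+j}(z),\qquad\sum_{j\in\mathbb Z}e^{-\gamma\alpha|j|}\le\frac3{\gamma\alpha}.$$
Hence
$$\frac{\mathbb E_b\,w(S)}M\le\gamma\alpha\,\mu_b(S\in O)+\delta_\alpha. \tag{11}$$

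Next, $w$ is $(1+\gamma)\alpha$-smooth, and $w\le g\le e^\ell w$ with $\ell=\ln(1+M)=o(\alpha^2V)$. By Proposition 2, the function $f(x)=\mathbb E\,g(\mathcal M_\gamma(x))$ is $\varepsilon_0$-smooth, with
$$\varepsilon_0=\Big(\frac{1+\gamma}{1-\gamma}+o(1)\Big)\alpha .$$
Since $\frac{1+\gamma}{1-\gamma}+\gamma<1+4\gamma$, Lemma 3 eventually gives $\nu(\varepsilon_0)+\gamma\alpha\le\varepsilon$. All these estimates are uniform in $n$, $\mu$, $i$ and $O$.

As $0\le g\le2M$, Lemma 4 gives $|\mathbb E_af-\mathbb E_a\,g(S)|\le2M\zeta$ for both values of $a$. We combine this with $\mathbb E_af\le e^{\nu(\varepsilon_0)}\mathbb E_bf$ and (11):
$$\begin{aligned}\mu_a(S\in O)&\le e^{\nu(\varepsilon_0)}\big((1+\gamma\alpha)\mu_b(S\in O)+\delta_\alpha+4\zeta\big)\\&\le e^\varepsilon\mu_b(S\in O)+e^\varepsilon(\delta_\alpha+4\zeta).\end{aligned}$$
In Lemma 2 we have $\tau\sim\alpha/2$, so $\ln(1/\delta_\alpha)\sim\alpha^2V/(4\kappa)$. The term $\zeta$ is eventually smaller than $\delta_\alpha$. Letting $\gamma\to0$ proves one direction.

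**Lower bound on $\delta^*$.** We build a database from two independent parts: a small group that amplifies the target's record, and a crowd that provides as little noise as possible.

*The group.* If $L>0$, fix $r\ge2$ and put $2c=(r-1)(1-L)/L$. Draw a bias from $\mathrm{Beta}(c,c)$, then draw $r$ independent bits with this bias. One of them is the target. When $s$ of the other bits are 1, a bit equals 1 with conditional probability $(c+s)/(2c+r-1)$. So the group has influence $(r-1)/(2c+r-1)=L$. Its count $N$ satisfies
$$\chi:=\mathbb E_1N-\mathbb E_0N=1+\frac{r-1}{2c+1},$$
which tends to $1/(1-L)$ as $r\to\infty$. If $L=0$, the group is a single fair bit, and $r=\chi=1$.

*The crowd.* Use Example 2 with $m=\lceil V/(\frac12-\varepsilon)\rceil+1\sim2V$ and $q(s)=\frac12-[L\xi_s]_\varepsilon$. The whole database then has uncertainty $V$ and influence $L$, for every choice of target.

Expression (3) has the sign of $\xi_s$. So $p$ has its mode at some $s$ with $\xi_s=O(1/m)$, where it is at least $1/(m+1)$. For $|\xi_s|\le\varepsilon/\kappa$ there is no truncation, and (3) equals $(1+O(\varepsilon^2))\,4\kappa\xi_s$.

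Now put $\alpha=(1+\gamma)\varepsilon/\chi$, and choose $s$ with $\xi_s=\alpha/(4\kappa)+O(1/m)$. Summing (3) gives
$$\ln\frac1{p(s)}\le(1+o(1))\,2\kappa m\xi_s^2+\ln(m+1)=(1+o(1))\frac{\alpha^2V}{4\kappa}.$$
It also gives $p(s-z)/p(s)=1+z\alpha+o(\varepsilon)$ for $0\le z\le r$. Since $\mu_a(S=s)=\mathbb E_a\,p(s-N)$, we obtain
$$\delta^*\ge\mu_1(S=s)-e^\varepsilon\mu_0(S=s)=p(s)\big(\chi\alpha-\varepsilon+o(\varepsilon)\big)=(\gamma+o(1))\,\varepsilon\,p(s).$$
Thus $\ln(1/\delta^*)\le(1+o(1))(1+\gamma)^2\varepsilon^2V/(4\kappa\chi^2)$. Letting $\gamma\to0$, and $r\to\infty$ if $L>0$, completes the proof. $\blacksquare$

At $L=0$, the exponent is $\varepsilon^2V/4$, compared with $\varepsilon^2V/14$ in (1). For $L>0$, each difficulty from the introduction has an exact price. The loss of noise divides the exponent by $1+L$, and the leakage through correlated records multiplies it by $(1-L)^2$. For $L\ge1$, Proposition 1 gives $\delta^*(V,L,\ln2)\ge1/200$ for every $V$.

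### 4.2 Ferromagnetic Ising models

Theorem 1 does not require $L<1$, so more structure lets us go past this threshold. Write $s_k=2x_k-1$, and let the data have probability proportional to
$$\exp\Big(\sum_{j<k}J_{jk}s_js_k+\sum_kh_ks_k\Big),\qquad J_{jk}=J_{kj}\ge0 .$$
The *susceptibility* is $\chi=\max_i\sum_k\langle s_is_k\rangle_0\ge1$, where $\langle\cdot\rangle_0$ denotes expectation with all fields $h_k$ set to zero.

We use an inequality of Ding, Song and Sun [15, Theorem 1.1]. For arbitrary fields, and with any set of records other than $i$ fixed,
$$\mathbb E[s_k\mid s_i=1]-\mathbb E[s_k\mid s_i=-1]\le2\langle s_is_k\rangle_0. \tag{12}$$

**Corollary 1.** Suppose that $|h_k|+\sum_{j\ne k}J_{jk}\le H$ for all $k$, and that $B$ reveals a fixed set of $|B|<n-1$ records. For $\delta\in(0,1)$, the exact count is $(\varepsilon,\delta)$-APKDP for this distribution whenever
$$40\chi\sqrt{\frac{(1+H)(1+e^{2H})\ln(8/\delta)}{n-1-|B|}}\le\varepsilon\le\frac12 .$$

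*Proof.* Here $q_k=\frac12\big(1+\tanh(h_k+\sum_{j\ne k}J_{jk}s_j)\big)$, and flipping record $j$ changes $q_k$ by at most $J_{jk}$. So Example 1 applies with $L=H$ and $\lambda=1/(1+e^{2H})$. By Theorem 1 with $\delta/4$, it suffices to show that $\nu(\alpha)\le\chi\alpha$ for all $\alpha>0$.

Let $f$ be $\alpha$-smooth, so that $fe^{-\alpha S}$ is nonincreasing. Let $\mathbb E_{a,t}$ denote expectation under $\mu_a$ reweighted by $e^{tS}$. This reweighting only changes the fields. As in [10, Theorem 3.4], the FKG inequality gives $\mathbb E_{1,\alpha}[fe^{-\alpha S}]\le\mathbb E_{0,\alpha}[fe^{-\alpha S}]$. Therefore, by (12),
$$\ln\frac{\mathbb E_1f}{\mathbb E_0f}\le\ln\frac{\mathbb E_1e^{\alpha S}}{\mathbb E_0e^{\alpha S}}=\int_0^\alpha\big(\mathbb E_{1,t}S-\mathbb E_{0,t}S\big)\,dt\le\chi\alpha .$$
Swapping 0 and 1 gives the reverse bound. $\blacksquare$

For the nearest-neighbor model on finite subsets of $\mathbb Z^d$, the susceptibility is bounded independently of $n$ at every temperature above the critical one [16]. With bounded fields, the rate $\varepsilon=O\big(\sqrt{\ln(1/\delta)/(n-|B|)}\big)$ of independent records thus holds throughout this phase.

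## 5 Conclusion

Exact counts remain private under partial knowledge when records are correlated, even if the attacker uses the correlations to reason about her target. We found the threshold on the influence below which this always holds, and the optimal exponent of $\delta$ everywhere below that threshold. The upper bounds come from simulating the count with a differentially private mechanism.

Some questions remain open. Our non-asymptotic constants are far from optimal, and the exact exponent is only proved when $\varepsilon\to0$ and $\delta$ decays faster than every power of $V$. We also only treat binary records. Extending the results to histograms, without a loss in the number of categories, is a natural next step.
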